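\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Coefficients Can a Deterministic $\ell_\infty/\ell_1$ Guarantee\\ Leave Out of Its Tail?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Nakos showed that $O(k^2\log n)$ fixed samples of a signal determine its spectrum $z\in\CC^n$ up to $\ell_\infty$ error $\|z_{-k}\|_1/k$, where $z_{-k}$ is $z$ without its $k$ largest entries. We ask for the largest $K$ such that $m$ measurements can give the smaller error $\|z_{-K}\|_1/k$. Call a matrix \emph{weakly incoherent} if it has unit columns, is a tight frame up to a factor of two, and has coherence at most $(\ln n)^{-3}$. For $k\ge(\ln n)^3$ this includes every $(1/k)$-incoherent set of DFT rows. We prove the following.
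\begin{enumerate}
\item For weakly incoherent matrices, with $k=n^{\Omega(1)}$ and $Ck^2\le m\le n^{1-\Omega(1)}$, the answer is $K=\Theta(m\log(m/k^2)/\log n)$. The lower bound on $m$ applies to Fourier samples. The matching matrix is not a DFT submatrix, and its decoder is not efficient.
\item In the same class and for $n^{\Omega(1)}\le k\le n^{1/2-\Omega(1)}$, the case $K=k^2$ takes $\Theta(k^2\log n/\log\log n)$ measurements. The bounds of Nelson, Nguyen and Woodruff were $\Omega(k^2)$ and $O(k^2\log n)$.
\item For these $k$ and $K=k^2$, arbitrary linear measurements must number at least $k^2(\log n)^{1/2-o(1)}$. So neither of the earlier bounds is tight, even with no assumption on the matrix.
\end{enumerate}
\end{abstract}

\section{Introduction}

A deterministic sparse Fourier transform reads a signal $x\in\CC^n$ on a fixed set of positions and must approximate the spectrum $z=\hat x$ for every $x$. The error is measured against a \emph{tail} $z_{-K}$, the vector left after the $K$ largest entries of $z$ are set to zero. Li and Nakos~\cite{LN} obtained the coordinatewise bound $\|z-z'\|_\infty\le\|z_{-k}\|_1/k$ from $O(k^2\log n)$ samples. One of their two proofs finds that many rows of the DFT matrix forming a $(1/k)$-incoherent matrix.

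The parameter $k$ plays two roles in this bound. It is the factor by which noise is attenuated, and it is the number of coefficients that do not count as noise. The quadratic cost is due to the first role alone. Having paid it, one would like to exempt many more than $k$ coefficients, and so we separate the two roles.

\begin{definition}[$(k,K)$-scheme]
Let $k,K\ge1$. A matrix $A\in\CC^{m\times n}$ is a $(k,K)$-scheme if there is a map $\mathcal R$ such that, for every $z\in\CC^n$,
\[
\|z-\mathcal R(Az)\|_\infty\le\frac1k\|z_{-K}\|_1 .
\]
\end{definition}

Sampling $x$ is the case in which $A$ consists of rows of the inverse DFT matrix. We place no limit on the running time of $\mathcal R$ and make no promise on the signal-to-noise ratio.

\begin{question}
How large can $K$ be, given $k$, $m$ and $n$? In particular, how far can the guarantee of~\cite{LN} be strengthened within $O(k^2\log n)$ samples?
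\end{question}

\paragraph{Previous Work on the size of the tail.}
Nelson, Nguyen and Woodruff~\cite{NNW} studied this guarantee for arbitrary linear measurements. For $K=k$ they used $O(k^2\min\{\log n,(\log n/\log k)^2\})$ rows, which is $O(k^2)$ when $k=n^{\Omega(1)}$. Stacking an incoherent matrix on a matrix with the restricted isometry property (RIP), they reached $K=k^2$ with $O(k^2\log n)$ rows. With the Fourier RIP matrices of Haviv and Regev~\cite{HR}, the same argument gives $K=\Omega(k^2/\log^2k)$ from $O(k^2\log n)$ samples.

The lower bound in~\cite[Theorem 8]{NNW} is
\[
m=\Omega\big(K\log(n/K)/\log K+k^2+k\log n\big),
\]
and Alon's rank theorem~\cite{Alon} gives $\Omega(k^2\log n/\log k)$ for every $K$. For $K=k^2$, both fall short of the upper bound by a factor of $\log k$. At polynomial sparsity they do not show that $K=k^2$ is any harder than $K=k$. We know of no later improvement on either side.

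\paragraph{Our Contribution.}
At polynomial sparsity we answer the question up to constant factors for weakly incoherent matrices. For $K=k^2$ the answer lies strictly between the known bounds: the factor $\log k$ in the lower bound can be replaced by $\log\log k$, and this last factor can really be saved. In particular, for $k\ge(\ln n)^3$ and $n\ge k^{2+\Omega(1)}$, no $(1/k)$-incoherent set of $O(k^2\log n)$ DFT rows supports a tail beyond $K=O(k^2\log\log k)$, whatever the decoder. The earlier limit was $O(k^2\log k)$.

For arbitrary matrices we prove a weaker lower bound, which we do not claim is tight. It is enough to separate $K=k^2$ from $K=k$.

\section{Technical Results}

\subsection{Preliminaries}

We write $a_j$ for the $j$-th column of $A$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. For symmetric matrices, $\preceq$ is the semidefinite order. The operator norm is $\|\cdot\|$.

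\begin{definition}[Weakly Incoherent Matrix]\label{def:weak}
A matrix $A\in\CC^{m\times n}$ is weakly incoherent if its columns are unit vectors, all eigenvalues of $AA^*$ lie in $[n/(2m),\,2n/m]$, and $|\ip{a_j}{a_{j'}}|\le(\ln n)^{-3}$ for all $j\ne j'$.
\end{definition}

Any $m$ distinct rows of the DFT matrix satisfy the first two conditions after scaling. So a sample set $S$ is weakly incoherent exactly when
\[
\Big|\frac1{|S|}\sum_{s\in S}e^{2\pi\sqrt{-1}\,fs/n}\Big|\le(\ln n)^{-3}\qquad\text{for all }f\not\equiv0\pmod n .
\]

\subsection{Our results}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & Matrices & Lower bound & Upper bound\\ \hline
\cite{NNW} & arbitrary & $k^2$ & $k^2\log n$\\ \hline
Theorems~\ref{thm:general} and~\ref{thm:upper} & arbitrary & $k^2\sqrt{\log n}/(\log\log n)^{3/2}$ & $k^2\log n/\log\log n$\\ \hline
Theorems~\ref{thm:lower} and~\ref{thm:upper} & weakly incoherent & $k^2\log n/\log\log n$ & $k^2\log n/\log\log n$\\ \hline
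\end{tabular}
\caption{Rows of a $(k,k^2)$-scheme for $n^{\Omega(1)}\le k\le n^{1/2-\Omega(1)}$, up to constant factors.}
\end{table}

\subsubsection{Weakly incoherent matrices}

\begin{theorem}[Lower bound, Section~\ref{sec:lower}]\label{thm:lower}
Let $n\ge Cm$. If a weakly incoherent matrix $A\in\CC^{m\times n}$ is a $(k,K)$-scheme, then
\[
K\le\frac{Cm}{\ln(n/m)}\,\ln\Big(2+\frac{m}{k^2}\cdot\frac{\ln m}{\ln n}\Big).
\]
\end{theorem}

\begin{theorem}[Construction, Section~\ref{sec:upper}]\label{thm:upper}
Let $(\ln n)^9\le m\le n/C$, and suppose that $Q=\frac m{k^2}\big(\frac{\ln m}{\ln n}\big)^2$ is at least $C$. For every positive integer $K\le cm\ln Q/\ln n$ there is a weakly incoherent $(k,K)$-scheme with at most $m$ rows.
\end{theorem}

\begin{corollary}[Tight bounds]\label{cor:tight}
Fix $\alpha\in(0,1)$ and let $k$ be large. All constants below may depend on $\alpha$.
\begin{enumerate}
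\item[(i)] If $k\ge n^\alpha$ and $C_\alpha k^2\le m\le n^{1-\alpha}$, the largest $K$ attained by a weakly incoherent scheme with at most $m$ rows is $\Theta(m\log(m/k^2)/\log n)$.
\item[(ii)] If $k^{2+\alpha}\le n\le e^k$, every weakly incoherent $(k,k^2)$-scheme has $\Omega(k^2\log n/\log\log k)$ rows. This is attained when also $\ln n\le(\ln k)^{2-\alpha}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the numbers $\ln m$, $\ln(n/m)$ and $\ln n$ are comparable, so the two theorems match. For the lower bound in (ii) we may assume $m\le k^2\ln n$. Then $\ln(n/m)=\Omega(\ln n)$, and the last logarithm in Theorem~\ref{thm:lower} is at most $\ln(2+3\ln k)$. For the upper bound take $m=\lceil C_\alpha k^2\ln n/\ln\ln k\rceil$, which gives $Q\ge(\ln k)^{\alpha/2}$.
\end{proof}

\subsubsection{Arbitrary linear measurements}

\begin{theorem}[Lower bound for all matrices, Section~\ref{sec:general}]\label{thm:general}
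Let $A\in\CC^{m\times n}$ be a $(k,K)$-scheme and let $L=\ln(n/(2m))$. If $C\le L\le m\le k^2L^2/200$, then
\[
K\le Cm\,(\ln L)^{3/2}/\sqrt L .
\]
In particular, for fixed $\alpha>0$ and $k^{2+\alpha}\le n\le e^k$, every $(k,k^2)$-scheme has $\Omega\big(k^2\sqrt{\log n}/(\log\log n)^{3/2}\big)$ rows.
\end{theorem}

This covers every set of Fourier samples. It improves on $\Omega(k^2\log n/\log k)$ whenever $\ln n\le(\ln k)^{2-\alpha}$.

\subsection{Comparing $K=k$ with $K=k^2$}

Let $k\ge2$, and suppose $z$ has $k^2$ entries equal to one and no other nonzero entry. Then $\|z_{-k}\|_1/k=k-1$, so a $(k,k)$-scheme may output zero. A $(k,k^2)$-scheme must return $z$ exactly. If instead the $j$-th largest entry of $z$ has size $j^{-2}$ and $n\ge2k^2$, the two error bounds have orders $k^{-2}$ and $k^{-3}$.

\section{Overview}

\paragraph{Lower bounds (Sections~\ref{sec:lower} and~\ref{sec:general}).}
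To refute a scheme it suffices to write one column as a combination of the others in which all but $K-1$ coefficients have total mass below $k$. A rank argument gives a combination of total mass $O(\sqrt m)$. We move this mass onto few columns in rounds. Each round samples $d$ columns from the current combination and then expresses the sampling error with half the previous mass. About $\log(m/k^2)$ rounds are needed.

Everything depends on how small $d$ can be. By symmetrization, a round succeeds if a Gaussian combination of \emph{any} $d$ columns can be rewritten with mass $d/10$. The least-squares representation has mass about $\sqrt{dm}$, which would force $d\ge m$. For a weakly incoherent matrix we replace the least-squares coefficients by their hyperbolic sines, suitably normalized. This is a Gaussian analogue of a Riesz product. It saves a factor $\sqrt{\log(n/m)}$ in mass and keeps the linear term unchanged, while incoherence makes the higher-order terms cheap to correct. The result is $d=O(m/\log(n/m))$.

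For an arbitrary matrix the higher-order terms can be large. We then build the representation continuously, using Eldan's stochastic localization~\cite{Eldan}. The process starts from a distribution on the columns whose covariance is hard to collapse. This gives $d\approx m/\sqrt{\log(n/m)}$.

\paragraph{Construction (Section~\ref{sec:upper}).}
As in~\cite{NNW}, we stack two matrices. At polynomial sparsity, an algebraic matrix with $m\gg k^2$ rows has coherence $O(1/\sqrt m)$, which is better than needed by a factor $\sqrt m/k$. The second matrix can therefore be badly conditioned on sparse vectors, by a small power of that factor, and need not have the RIP. A Gaussian matrix meets this weaker demand with $O(K\log n/\log(m/k^2))$ rows.

\section{Technical Toolkit}

\subsection{Kernel Vectors}

The first lemma is the usual null space criterion; compare~\cite{CDD}.

\begin{lemma}\label{lem:kernel}
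If $A$ is a $(k,K)$-scheme, then $\|v\|_\infty\le\|v_{-K}\|_1/k$ for all $v\in\ker A$. Conversely, if $\|v\|_\infty\le\|v_{-2K}\|_1/(2k)$ for all $v\in\ker A$, then $A$ is a $(k,K)$-scheme.
\end{lemma}

\begin{proof}
The input $z=0$ forces $\mathcal R(0)=0$, and the input $z=v$ then gives the first claim. For the second, output a vector $z'$ with $Az'=Az$ that minimizes $\|z'_{-K}\|_1$. Then $v=z-z'$ lies in the kernel and $\|v_{-2K}\|_1\le2\|z_{-K}\|_1$.
\end{proof}

\begin{theorem}[Alon~\cite{Alon}]\label{thm:alon}
Let $N^{-1/2}\le\epsilon\le1/8$. A real $N\times N$ matrix with unit diagonal and all other entries in $[-\epsilon,\epsilon]$ has rank at least $c\,\epsilon^{-2}\ln N/\ln(1/\epsilon)$.
\end{theorem}

\begin{lemma}\label{lem:start}
Let $a_1,\dots,a_N\in\R^M$, with $M$ and $N/M$ larger than an absolute constant. Then $a_i=\sum_{j\ne i}v_ja_j$ for some $i$ and some $v$ with $\|v\|_1\le r:=8+C\sqrt{M\ln M/\ln N}$.
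\end{lemma}

\begin{proof}
Otherwise, separation gives for each $i$ a vector $y_i$ with $\ip{y_i}{a_i}=1$ and $|\ip{y_i}{a_j}|\le1/r$ for $j\ne i$. The matrix $(\ip{y_i}{a_j})$ has rank at most $M$. Since $8\le r\le\min\{M,\sqrt N\}$, Theorem~\ref{thm:alon} gives $M\ge cr^2\ln N/\ln M$. This is false when $cC^2>1$.
\end{proof}

\subsection{Halving by Sampling}

The next lemma is Maurey's empirical method~\cite{Pisier}. Throughout, $g$ is a standard Gaussian vector in $\R^d$.

\begin{lemma}\label{lem:halve}
Let $\|\cdot\|_*$ be a norm on $\R^M$ and let $(b_j)$ be a finite family of vectors. Suppose that
\begin{equation}\label{eq:gauss}
\E\Big\|\sum_{l=1}^dg_lb_{j_l}\Big\|_*\le\frac d{10}\qquad\text{for all }j_1,\dots,j_d,\text{ repetitions allowed}.
\end{equation}
Then for every real $v$ there is a $d$-sparse $x$ with $\|\sum_j(v_j-x_j)b_j\|_*\le\|v\|_1/2$.
\end{lemma}

\begin{proof}
Scale so that $\|v\|_1=1$. Let $Y_1,\dots,Y_d$ be independent, each equal to $\operatorname{sign}(v_j)b_j$ with probability $|v_j|$. Symmetrization and the comparison of random signs with Gaussians give
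\[
\E\Big\|\frac1d\sum_lY_l-\sum_jv_jb_j\Big\|_*\le\frac2d\sqrt{\frac\pi2}\;\E\Big\|\sum_lg_lY_l\Big\|_*<\frac12 .\qedhere
\]
\end{proof}

\section{Lower Bound for Weakly Incoherent Matrices}\label{sec:lower}

For vectors $a_1,\dots,a_N$ spanning $\R^M$, define the norm
\[
\|y\|_*=\min\Big\{\|v\|_1:\ \sum_jv_ja_j=y\Big\}.
\]
In this section $\E_j$ is the uniform average over $j$, and $\Sigma=\E_ja_ja_j^T$.

\begin{lemma}[Gaussian combinations are cheap]\label{lem:main}
Let $L\ge C$. Let $a_1,\dots,a_N\in\R^M$ be unit vectors with $\frac1{4M}I\preceq\Sigma\preceq\frac4MI$. Suppose that $|\ip{a_j}{a_{j'}}|>L^{-3}$ for at most a $4e^{-L}/M$ fraction of the $N^2$ ordered pairs. Then \eqref{eq:gauss} holds for the family $(a_j)$ with $d=\lceil10^8M/L\rceil$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower} assuming Lemma~\ref{lem:main}}

\begin{proof}
Put $L=\ln(n/m)$ and $M=2m$. Identify $\CC^m$ with $\R^M$, and consider the $2n$ real unit vectors $a_j$ and $\sqrt{-1}\,a_j$. Their pairwise inner products are at most $(\ln n)^{-3}\le L^{-3}$ in absolute value. The sum of their outer products has the same eigenvalues as $AA^*$, each repeated twice. Also
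\[
\frac1m\le\frac{\tr (AA^*)^2}{n^2}\le L^{-6}+\frac1n,
\]
so $M\ge L^6$.

By Lemma~\ref{lem:start}, one of the $2n$ vectors, say $a$, is a combination of the others with mass at most $r=O(1+\sqrt{m\ln m/\ln n})$. The other $N=2n-1$ vectors satisfy the hypotheses of Lemma~\ref{lem:main}. Indeed, deleting $a$ lowers each eigenvalue by at most one, and the only exceptional pairs are the diagonal ones.

Apply Lemma~\ref{lem:halve} to these $N$ vectors $T=\lceil\log_2(2+r/k)\rceil$ times, each time to a cheapest representation of the previous error. This writes $a$ as a $Td$-sparse combination of the $N$ vectors plus a combination of mass at most $2^{-T}r<k$.

Merge the coefficients of $a_j$ and $\sqrt{-1}\,a_j$ into one complex number. We obtain $v\in\ker A$ that has an entry with real or imaginary part equal to one, and whose $\ell_1$ distance from some $(Td+1)$-sparse vector is less than $k$. If $K\ge Td+1$, then $\|v\|_\infty\ge1>\|v_{-K}\|_1/k$, contradicting Lemma~\ref{lem:kernel}. Hence $K\le Td$. Since $d=O(m/L)$, this is the claimed bound.
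\end{proof}

\begin{remark}
The proof tolerates exceptional pairs. Let $L\ge C$, and let $S$ be a set of $m$ samples whose normalized exponential sums exceed $L^{-3}$ at no more than $e^{-L}n/m$ frequencies, counting zero. Then Theorem~\ref{thm:lower} holds for $S$ with $L$ in place of $\ln(n/m)$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:main}}

\begin{proof}
Let $H$ be the $M\times d$ matrix with columns $a_{j_1},\dots,a_{j_d}$. We must show that $\E\|Hg\|_*\le d/10$.

\paragraph{Removing the large singular values.}
Since $\tr H^TH=d$, at most $d/400$ eigenvalues of $H^TH$ exceed $400$. Let $g'$ be the projection of $g$ onto the span of their eigenvectors. Then
\[
\E\|Hg'\|_*\le\E\|g'\|_1\le\sqrt d\cdot\sqrt{d/400}=d/20 .
\]
The vector $Z=H(g-g')$ is a centred Gaussian whose covariance $V$ satisfies $V\preceq400I$ and $\tr V\le d$. Put $\lambda=200/d$. It remains to prove that $\E\|\lambda Z\|_*\le10$.

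\paragraph{The linear representation.}
Every $y\in\R^M$ equals $\E_j\ip{\Sigma^{-1}y}{a_j}a_j$. By Cauchy--Schwarz,
\begin{equation}\label{eq:linear}
\|y\|_*\le(y^T\Sigma^{-1}y)^{1/2}\le2\sqrt M\,\|y\|_2 .
\end{equation}
In particular $\lambda Z=\E_j\zeta_ja_j$, where $\zeta_j=\lambda\ip{\Sigma^{-1}Z}{a_j}$. The $\zeta_j$ are jointly Gaussian, with covariances
\[
x_{jj'}=a_j^TBa_{j'},\qquad B=\lambda^2\Sigma^{-1}V\Sigma^{-1}.
\]
Put $h=L/100$. Our choice of $d$ gives
\begin{equation}\label{eq:B}
\E_jx_{jj}=\lambda^2\tr(V\Sigma^{-1})\le4\lambda^2dM\le h,\qquad\|B\|\le(80\lambda M)^2\le L^2 .
\end{equation}

\paragraph{The nonlinear representation.}
Define
\[
\omega_j=\max\{1,\sqrt{x_{jj}/h}\},\qquad
f_j=\omega_j\sinh(\zeta_j/\omega_j)\,e^{-x_{jj}/(2\omega_j^2)} .
\]
Since $|\sinh|\le\cosh$, we have $\E|f_j|\le\omega_j$. Together with \eqref{eq:B}, this gives
\begin{equation}\label{eq:mass}
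\E\big\|\E_jf_ja_j\big\|_*\le\E_j\omega_j\le2 .
\end{equation}
The error of this representation is $\Delta=\E_j(f_j-\zeta_j)a_j$. The Gaussian moment generating function gives
\[
\E f_j\zeta_{j'}=x_{jj'},\qquad\E f_jf_{j'}=\omega_j\omega_{j'}\sinh u_{jj'},\qquad\text{where }u_{jj'}=\frac{x_{jj'}}{\omega_j\omega_{j'}} .
\]
Therefore
\begin{equation}\label{eq:error}
\E\|\Delta\|_2^2=\E_{j,j'}\ip{a_j}{a_{j'}}\,\omega_j\omega_{j'}\,(\sinh u_{jj'}-u_{jj'}).
\end{equation}
We have $|u_{jj'}|\le h$, because $x_{jj'}^2\le x_{jj}x_{j'j'}$. Also $|\sinh u-u|\le|u|^3e^{|u|}$. Considering the cases $|x_{jj'}|\le1$ and $|x_{jj'}|>1$ separately, we get for every integer $p\ge2$
\begin{equation}\label{eq:taylor}
\omega_j\omega_{j'}|\sinh u_{jj'}-u_{jj'}|\le3|x_{jj'}|^3+e^h|x_{jj'}|^{2p-1}.
\end{equation}

\paragraph{Bounding the error.}
Individual numbers $x_{jj'}$ need not be small, but their moments are controlled by those of the Gram matrix. For an integer $q\ge2$, let $\mu_q=\E_{j,j'}\ip{a_j}{a_{j'}}^{2q}$. Since $\E_{j,j'}\ip{a_j}{a_{j'}}^2=\tr\Sigma^2\le4/M$, the hypothesis gives
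\[
\mu_q\le\frac4M\big(L^{6-6q}+e^{-L}\big).
\]
The tensor $\Theta=\E_ja_j^{\otimes2q}$ has $\|\Theta\|_2^2=\mu_q$. By \eqref{eq:B},
\[
\E_{j,j'}x_{jj'}^{2q}=\ip{\Theta}{B^{\otimes2q}\Theta}\le L^{4q}\mu_q .
\]
H\"older's inequality now yields
\begin{equation}\label{eq:holder}
\E_{j,j'}|\ip{a_j}{a_{j'}}|\,|x_{jj'}|^{2q-1}\le L^{4q-2}\mu_q\le\frac4M\big(L^{4-2q}+L^{4q}e^{-L}\big).
\end{equation}
Take $p=\lceil L/(10\ln L)\rceil$, so that $L^{2p}\ge e^{L/5}$ and $L^{4p}\le L^4e^{2L/5}$. Insert \eqref{eq:taylor} into \eqref{eq:error}, and use \eqref{eq:holder} with $q=2$ and with $q=p$. For large $L$,
\[
M\,\E\|\Delta\|_2^2\le12\big(1+L^8e^{-L}\big)+4e^{L/100}L^4\big(e^{-L/5}+e^{-3L/5}\big)\le16 .
\]
By \eqref{eq:linear}, $\E\|\Delta\|_*\le8$. With \eqref{eq:mass} this gives $\E\|\lambda Z\|_*\le10$.
\end{proof}

\section{A Matching Construction}\label{sec:upper}

Choose a prime $p\in[m/4,m/2]$. We build two matrices with $p$ rows each.

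\subsection{The algebraic block}

This block is the classical polynomial phase matrix. Let $D=\lceil\ln n/\ln p\rceil$, which is less than $p$. To each polynomial $f\in\mathbb F_p[X]$ of degree at most $D$ with $f(0)=0$, attach the unit vector
\[
p^{-1/2}\big(e^{2\pi\sqrt{-1}f(s)/p}\big)_{s\in\mathbb F_p}.
\]
Weil's bound~\cite[Theorem 5.38]{Lidl} states that $|\sum_se^{2\pi\sqrt{-1}f(s)/p}|\le(\deg f-1)\sqrt p$ when $1\le\deg f<p$. So these $p^D\ge n$ vectors have coherence at most
\[
\kappa:=\frac D{\sqrt p}\le\frac{6\ln n}{\sqrt m\,\ln m}=\frac6{k\sqrt Q}.
\]
Varying only the linear coefficient of $f$ gives an orthonormal basis. Let $A_1$ have $n$ columns, made of $\lfloor n/p\rfloor$ such bases and part of one more. All eigenvalues of $A_1A_1^*$ are then within one of $n/p$. If $A_1v=0$, taking the inner product with each column gives
\begin{equation}\label{eq:A1}
\|v\|_\infty\le\kappa\|v\|_1 .
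\end{equation}

\subsection{The Gaussian block}

Let $G\in\R^{p\times n}$ have independent $N(0,1/p)$ entries. Let $A_2$ be $G$ with its columns normalized.

\begin{lemma}\label{lem:weakNSP}
Let $1\le s\le p/8$ and $u=1+s\ln n/p$. With probability at least $0.9$, every complex $v\in\ker A_2$ satisfies $\|v\|_1\le e^{Cu}\|v_{-s}\|_1$.
\end{lemma}

\begin{proof}
A fixed set of $2s$ columns of $G$ has operator norm above $2+t$ with probability at most $e^{-pt^2/2}$. There are at most $n^{2s}\le e^{2up}$ such sets. So with probability $0.99$ all of them have norm at most $U=C\sqrt u$.

For a fixed unit vector $x$ we have $\Pr[\|Gx\|_2\le2\delta]\le(4\delta)^p$. Take a $(\delta/U)$-net of the unit sphere on each support of size $2s$. The probability that some net point has $\|Gx\|_2\le2\delta$ is at most
\[
e^{2up}(3U/\delta)^{p/4}(4\delta)^p,
\]
which is below $0.01$ for $\delta=e^{-Cu}$. With probability $0.99$ all columns of $G$ have norm in $[1/2,2]$. On these three events,
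\[
(\delta/2)\|x\|_2\le\|A_2x\|_2\le2U\|x\|_2
\]
for all real $2s$-sparse $x$, and hence for all complex ones.

Let $A_2v=0$. Split $v$ into blocks $v^0,v^1,\dots$ of $s$ entries each, in decreasing order of magnitude. Then
\[
\frac\delta2\|v^0+v^1\|_2\le2U\sum_{l\ge2}\|v^l\|_2\le\frac{2U}{\sqrt s}\|v_{-s}\|_1 .
\]
Thus $\|v^0\|_1\le(4U/\delta)\|v_{-s}\|_1$, which proves the lemma.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $A$ be $A_1/\sqrt2$ stacked on $A_2/\sqrt2$. It has $2p\le m$ rows and unit columns. Since $p\ge(\ln n)^9/4$ and $n/p$ is large, standard Gaussian tail bounds show that the following all hold with probability $0.9$:
\begin{itemize}
\item the columns of $G$ have norms $1\pm0.01$ and pairwise inner products $O(\sqrt{\ln n/p})$;
\item the singular values of $G$ are $(1\pm0.01)\sqrt{n/p}$;
\item $G$ has norm $O(1)$ on the span of the real and imaginary parts of the rows of $A_1$, a fixed space of dimension at most $2p$.
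\end{itemize}
The last item gives $\|GA_1^*\|=O(\sqrt{n/p})$. It follows that $\|AA^*-\frac n{2p}I\|\le0.1\cdot\frac n{2p}$. The coherence of $A$ is $O(\ln n/\sqrt m)$, which is at most $(\ln n)^{-3}$. So $A$ is weakly incoherent.

Apply Lemma~\ref{lem:weakNSP} with $s=2K$, and call its constant $C_1$. This is allowed because $Q\le n$, so that $K\le cm$. We have $u\le1+8c\ln Q$. By \eqref{eq:A1}, every $v\in\ker A$ satisfies
\[
\|v\|_\infty\le\frac{6e^{C_1}Q^{8cC_1}}{k\sqrt Q}\,\|v_{-2K}\|_1\le\frac1{2k}\|v_{-2K}\|_1,
\]
provided that $c\le1/(32C_1)$ and $Q$ is large enough. Lemma~\ref{lem:kernel} completes the proof.
\end{proof}

\section{Lower Bound for Arbitrary Matrices}\label{sec:general}

We look for a real kernel vector, so we replace $A$ by its real and imaginary parts and put $M=2m$. Replacing redundant rows by new ones only shrinks the kernel, so we may assume that $A\in\R^{M\times n}$ has rank $M$. Write $L=\ln(n/M)$ and $\ell=\ln L$. For a distribution $\nu$ on the columns put $\Sigma_\nu=\sum_j\nu(j)a_ja_j^T$, and let
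\[
R=L^{-4}AA^T/n .
\]
An invertible change of coordinates in $\R^M$ does not affect the kernel.

\subsection{A distribution with stable covariance}

The following is an entropy-regularized relative of the classical determinant arguments that put a family of vectors in isotropic position.

\begin{lemma}\label{lem:stable}
There are a distribution $\pi$ of full support and coordinates in $\R^M$ such that $\Sigma_\pi+R=I$ and $\max_j\pi(j)\le e^{-L/2}/M$. Moreover, for every $\nu$, the matrix $\Sigma_\nu+R$ has at most $120(M\ell/L)\KL(\nu\|\pi)$ eigenvalues below $1/2$.
\end{lemma}

\begin{proof}
Let $\gamma=L/(20M\ell)$, and let $\mathrm{Ent}$ denote Shannon entropy in nats. Choose $\pi$ to maximize
\[
\mathrm{Ent}(\pi)-\gamma\ln\det(\Sigma_\pi+R).
\]
Comparison with the uniform distribution gives
\[
\mathrm{Ent}(\pi)\ge\ln n-\gamma M\ln(1+L^4)\ge\ln n-L/4 .
\]
Choose coordinates in which $\Sigma_\pi+R=I$. Entropy has infinite slope at the boundary of the simplex, so $\pi$ has full support. Stationarity then gives $\pi(j)=e^{-\gamma\|a_j\|_2^2}/\mathcal Z$, where
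\[
\ln\mathcal Z=\mathrm{Ent}(\pi)-\gamma\tr\Sigma_\pi\ge\ln n-L/2 .
\]
This proves the bound on $\pi(j)$.

Let $\theta_1,\dots,\theta_M$ be the eigenvalues of $\Sigma_\nu+R$. The formula for $\pi$, followed by its maximality, gives
\[
\KL(\nu\|\pi)=\mathrm{Ent}(\pi)-\mathrm{Ent}(\nu)+\gamma\tr(\Sigma_\nu-\Sigma_\pi)\ge\gamma\sum_l(\theta_l-1-\ln\theta_l).
\]
Every summand is nonnegative, and it exceeds $1/6$ when $\theta_l<1/2$.
\end{proof}

Since $\tr\Sigma_\pi\le M$, we can fix an index $i$ with $\|a_i\|_2^2\le M$. This will be the large entry of our kernel vector. Put
\[
\rho_j=\max\{1,\|a_j\|_2/\sqrt M\},\qquad\|v\|_\rho=\sum_j\rho_j|v_j| .
\]
Note that $\sum_j\pi(j)\rho_j^2\le2$. In this section we use the norm
\[
\|y\|_*=\min\big\{\|v\|_\rho+L\sqrt n\,\|w\|_2:\ y=A(v+w),\ v_i=0\big\}.
\]
Vectors of the form $Ry$ are cheap in this norm, because $w(y):=L^{-4}A^Ty/n$ satisfies
\begin{equation}\label{eq:ridge}
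Aw(y)=Ry,\qquad L\sqrt n\,\|w(y)\|_2=\|R^{1/2}y\|_2/L .
\end{equation}

\subsection{Representing a Gaussian combination}

\begin{lemma}\label{lem:local}
The family $(a_j/\rho_j)_{j\ne i}$ satisfies \eqref{eq:gauss} with $d=\lceil CM\sqrt{\ell/L}\rceil$.
\end{lemma}

\begin{proof}
Let $H$ be the $M\times d$ matrix of the chosen vectors, so that $\tr H^TH\le dM$. Put $\lambda=100/d$ and $\tau=10^{-4}/M$.

\paragraph{The process.}
We evolve a distribution $\nu_t$ on signed columns $(j,\sigma)$, with $j\ne i$ and $\sigma=\pm1$. Under $\nu_0$, the index has law $\pi$ conditioned on $j\ne i$, and the sign is independent and uniform. Let $b_t$ and $V_t$ be the mean and covariance of $\sigma a_j$ under $\nu_t$. Set
\[
S_t=V_t+R,\qquad G_t=H^TS_t^{-1}H,\qquad\Gamma_t=\lambda S_t^{-1}H(I+\tau G_t)^{-1}.
\]
For a standard Brownian motion $W_t$ in $\R^d$ and $0\le t\le1$, let
\[
\mathrm d\nu_t(j,\sigma)=\nu_t(j,\sigma)\,\ip{\sigma a_j-b_t}{\Gamma_t\,\mathrm dW_t}.
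\]
Since $S_t\succeq R\succ0$, the coefficients are smooth and bounded on the simplex. So the solution exists, remains a distribution of full support, and is a martingale. It satisfies $b_0=0$ and $\mathrm db_t=V_t\Gamma_t\,\mathrm dW_t$.

Integrating the identity $\lambda H=S_t\Gamma_t+\lambda H\,\tau G_t(I+\tau G_t)^{-1}$ against $\mathrm dW_t$ gives
\begin{equation}\label{eq:split}
\lambda HW_1=b_1+Ry+\lambda Hu,\qquad y=\int_0^1\Gamma_t\,\mathrm dW_t,\qquad u=\int_0^1\tau G_t(I+\tau G_t)^{-1}\,\mathrm dW_t .
\end{equation}

\paragraph{The first two terms.}
The distribution $\nu_1$ represents $b_1$. By the martingale property,
\[
\E\|b_1\|_*\le\E_{j\sim\nu_0}\rho_j\le2 .
\]
At all times,
\begin{equation}\label{eq:rate}
\tr\Gamma_t^TS_t\Gamma_t=\lambda^2\tr G_t(I+\tau G_t)^{-2}\le\lambda^2d/\tau=10^8M/d=:E_0 .
\end{equation}
By \eqref{eq:ridge} and the It\^o isometry, $\E\|Ry\|_*\le\sqrt{E_0}/L\le1$.

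\paragraph{The third term.}
It\^o's formula and \eqref{eq:rate} give
\[
\E\KL(\nu_t\|\nu_0)=\frac12\int_0^t\E\tr\Gamma_s^TV_s\Gamma_s\,\mathrm ds\le E_0 .
\]
The index marginal of $\nu_0$ is at most $2\pi$. So the index marginal $\bar\nu_t$ of $\nu_t$ satisfies $\E\KL(\bar\nu_t\|\pi)\le E_0+1$.

Let $q_t$ be the number of eigenvalues of $S_t$ below $1/2$. Since $S_t=\Sigma_{\bar\nu_t}+R-b_tb_t^T$, Lemma~\ref{lem:stable} gives
\[
\E q_t\le1+120(M\ell/L)(E_0+1)\le10^{-4}d .
\]
The last step holds when the constant in the definition of $d$ is large, because $M\ge L$.

Split $S_t^{-1}$ along its eigenspaces. This writes $G_t$ as a sum of two positive semidefinite matrices, one of rank at most $q_t$ and one of trace at most $2dM$. By eigenvalue interlacing,
\[
\tr\big(\tau G_t(I+\tau G_t)^{-1}\big)^2\le q_t+2\tau dM .
\]
Hence $\E\|u\|_2^2\le4\cdot10^{-4}d$. The columns of $H$ have $\|\cdot\|_*\le1$, so $\E\|Hu\|_*\le\E\|u\|_1\le d/50$.

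Dividing \eqref{eq:split} by $\lambda$, we conclude that $\E\|HW_1\|_*\le3d/100+d/50<d/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
The identity $a_i=(\Sigma_\pi+R)a_i$ can be written as
\[
\big(1-\pi(i)\|a_i\|_2^2\big)a_i=A(v^0+w^0).
\]
Here $v^0_i=0$, $v^0_j=\pi(j)\ip{a_j}{a_i}$ for $j\ne i$, and $w^0=w(a_i)$. Cauchy--Schwarz gives $\|v^0\|_\rho\le\sqrt{2M}$, and \eqref{eq:ridge} gives $L\sqrt n\,\|w^0\|_2\le\sqrt M/L$.

Given $v^t$, Lemmas~\ref{lem:halve} and~\ref{lem:local} provide a $d$-sparse $x^t$ and vectors $v^{t+1},w^{t+1}$ such that $x^t_i=v^{t+1}_i=0$ and
\[
Av^t=A(x^t+v^{t+1}+w^{t+1}),\qquad\|v^{t+1}\|_\rho+L\sqrt n\,\|w^{t+1}\|_2\le\tfrac12\|v^t\|_\rho .
\]
Stop at $T=\lceil\log_2L\rceil$ and put $w=\sum_{t\le T}w^t$. Then
\[
\|v^T\|_1\le2\sqrt M/L,\qquad\|w\|_1\le\sqrt n\,\|w\|_2\le2\sqrt M/L .
\]
The vector
\[
v=\big(1-\pi(i)\|a_i\|_2^2\big)e_i-\sum_{t<T}x^t-v^T-w
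\]
lies in the kernel. We have $\pi(i)\|a_i\|_2^2\le e^{-L/2}$ and $|w_i|\le\|w\|_2\le2e^{-L/2}/L$, so $v_i\ge1/2$.

Suppose that $K\ge Td+1$. Since $M\le k^2L^2/100$, we get $\|v_{-K}\|_1\le4\sqrt M/L\le0.4k$, which contradicts Lemma~\ref{lem:kernel}. Therefore $K\le Td=O(m\ell^{3/2}/\sqrt L)$.

For the last sentence of the theorem, we may assume that $k$ is large and $m\le k^2\ln n$, so that $L=\Theta(\ln n)$. A $(k,k^2)$-scheme recovers every $k^2$-sparse vector exactly, so $m\ge k^2\ge L$. Thus the bound just proved applies with $K=k^2$.
\end{proof}

\section{Open Problems and Future Directions}

We do not know whether Theorem~\ref{thm:lower} holds for all matrices. For $K=k^2$ at polynomial sparsity, the exponent of $\log n$ is now known to lie between $1/2$ and $1$. It is also open whether Fourier samples can match Theorem~\ref{thm:upper}, for which one would like an analogue of Lemma~\ref{lem:weakNSP} for DFT rows. Finally, our decoder searches over supports, and it would be interesting to save the factor $\log\log n$ in polynomial time.

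\end{document}
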